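\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\loss}{\mathcal{L}_\lambda}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\ppos}{p_{\mathrm{pos}}}
\newcommand{\pmin}{P_{\min}}
\newcommand{\pmax}{P_{\max}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Inductive Bias Guarantee\\ for Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
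A restricted model class can help contrastive learning find low-dimensional features that solve downstream tasks. \citet{hm} prove this by whitening the learned features, estimating the effect of the whitening, and comparing two orthonormal systems. We replace these three steps by the expansion of one square, in which the regularizer of the loss appears by itself. This proves their general theorem, stated in terms of approximate eigenfunctions, under the original assumptions and with one error term smaller by a factor of the dimension. Their version for minimal implementable clusters turns out to be false as printed. We give a short proof of a corrected version, and show on synthetic distributions that each correction is needed.
\end{abstract}

\section{Introduction}

Contrastive learning trains a representation to agree on two views of the same input, and the result is evaluated by fitting a linear head to labeled data. \citet{haochen21} explain its success through the clusters of a graph whose edges are the positive pairs. \citet{saunshi} point out that this graph can have far too many clusters, so that an explanation must also involve the model class.

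\citet{hm} give such an explanation in two forms. Their \emph{cluster theorem} (Theorem 3.6 of the arXiv version) counts only the clusters that the model can implement. Their \emph{eigenfunction theorem} (Theorem 4.5) counts the implementable approximate eigenfunctions. They present the second as the general result and use it in their examples.

Both theorems face the same difficulty. The assumptions show that the learned representation $f$ is close to a linear function of an ideal representation $g$ with orthonormal coordinates. Linear probing needs the converse, that $g$ is close to a linear function of $f$. The original proofs obtain it by first making $f$ orthonormal too.

In this work, we observe that \emph{it suffices to transpose the matrix that predicts $f$ from $g$}. Let $f$ and $g$ have the same dimension, and put $A=\E[fg^\top]$ and $M=\E[ff^\top]$. The residual $f-Ag$ has second moment $N=M-AA^\top\succeq0$. Therefore
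\begin{align}\label{eq:intro}
\E\norm{g-A^\top f}^2
&=\Tr\big(I-2(M-N)+M(M-N)\big)\notag\\
&\le \norm{M-I}_F^2+2\,\E\norm{f-Ag}^2,
\end{align}
where we have only dropped the term $-\Tr(MN)\le0$. The first term on the right is exactly the regularizer in the contrastive loss, and the second is what the assumptions control.

The eigenfunction theorem follows at full strength in a few more lines (Theorem~\ref{thm:eigen}). Its complete proof consists of \eqref{eq:intro} and Appendix~\ref{app:eigen}. It uses no matrix inverse, matrix square root or perturbation estimate, and it improves the term $k\phi/\lambda$ of the original bound to $\phi/\lambda$.

The cluster theorem cannot be proved as printed, because it fails on a distribution with two points (Example~\ref{ex:two}). We prove a corrected statement (Theorem~\ref{thm:cluster}) that recovers the printed bound exactly when the clusters have distinct labels and the regularization strength is at least $2$. Section~\ref{sec:examples} justifies the corrections, and none of the upper bounds depends on it. As a by-product, the computation in \eqref{eq:intro} also handles representations with more dimensions than there are clusters (Proposition~\ref{prop:over}).

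\section{Related works}

The spectral contrastive loss is due to \citet{haochen21}, and the version with a free regularization strength to \citet{haochen22}. Inductive biases are studied by \citet{saunshi} for linear representations and by \citet{parulekar} for the InfoNCE loss with binary features. The closest work is \citet{hm}, whose proofs are the only earlier proofs of these two theorems that we know. We keep their assumptions. We also keep their way of showing that $f$ is close to the span of $g$, namely comparing the losses of $f$ and $g$. Our change is in the converse direction.

For two exactly orthonormal systems, the converse is the symmetry of the Frobenius norm under transposition. \citet[Theorem 1]{macgregor} use this to simplify the structure theorem of \citet{peng} for spectral clustering, and it is also Lemma B.1 of \citet{hm}. The equality in \eqref{eq:intro} extends it to an arbitrary $f$.

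The other ingredients also have precedents. For classification, our head averages the features over each class, like the heads of \citet{arora} and \citet{haochen22}. The standard decomposition $M=AA^\top+N$ is used by \citet{klindt} in an identifiability result for approximately whitened features, where it is followed by a polar decomposition. Avoiding orthogonalization through a trace involving $2I-M$ is familiar from the orbital minimization method; see \citet{lu}.

\section{From class averages to implementable clusters}\label{sec:cluster}

In this section, we fix the setting and state the guarantee for clusters. Positive pairs $(x,x^+)$ follow a symmetric distribution $\ppos$ on $\X\times\X$ with marginal $\pdata$. Expectations without a subscript are over $\pdata$, and all functions are square integrable. For $f:\X\to\R^k$ and $\lambda>0$, the contrastive loss is $\loss(f):=D(f)+\lambda R(f)$, where
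\[
D(f):=\E_{(x,x^+)\sim\ppos}\norm{f(x)-f(x^+)}^2,
\qquad
R(f):=\big\lVert\E[ff^\top]-I\big\rVert_F^2 .
\]
We fix a class $\F$ of such maps and write $\hat f$ for any minimizer of $\loss$ over $\F$.

Let $S_1,\dots,S_m$ partition $\X$. Their masses are $P_1,\dots,P_m$, with minimum $\pmin$ and maximum $\pmax$. The following assumptions are those of \citet{hm}. We take $\alpha<\pmin$ and $\beta>0$, which their bound needs in order to be meaningful.

\begin{assumption}[Few crossing pairs]\label{as:cross}
A positive pair has its endpoints in different clusters with probability at most $\alpha$.
\end{assumption}

\begin{assumption}[Labels]\label{as:label}
Points in the same cluster have the same label $y(x)\in[r]$.
\end{assumption}

The next assumption prevents the model from splitting a cluster cheaply.

\begin{assumption}[Expansion inside clusters]\label{as:expand}
For all $f\in\F$, $w\in\R^k$ and $i\in[m]$, the function $h=w^\top f$ satisfies
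\[
\E_{\ppos}\big[(h(x)-h(x^+))^2\mid x,x^+\in S_i\big]\ge 2\beta\Var(h\mid S_i).
\]
\end{assumption}

This is the condition $Q_{S_i}(h)\ge\beta$ of the original paper, since the mean squared difference of two independent samples is twice the variance.

\begin{assumption}[Implementability and scaling]\label{as:impl}
We have $k=m$. The class $\F$ contains the map equal to $e_i$ on $S_i$ for each $i$, and is closed under the coordinatewise scalings $f\mapsto u\odot f$, $u\in\R^m$.
\end{assumption}

We abbreviate
\[
\delta:=\frac{\alpha}{\pmin},\qquad b:=\beta\Big(1-\frac\delta2\Big),\qquad P_y:=\max_{j\in[r]}\Pr(y(x)=j).
\]
When different clusters have different labels, $P_y=\pmax$.

\begin{theorem}\label{thm:cluster}
Suppose Assumptions~\ref{as:cross}--\ref{as:impl} hold.
\begin{enumerate}
\item[(a)] For every $\lambda>0$, the class-average head $W=\E[e_y\hat f^\top]$ satisfies
\[
\E\norm{W\hat f-e_y}^2\le\frac{2\delta P_y}{\min\{\lambda,b\}}.
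\]
\item[(b)] For $\lambda>2\delta$, some head $W\in\R^{r\times k}$ satisfies
\[
\E\norm{W\hat f-e_y}^2\le\kappa\cdot\frac\alpha\beta\cdot\frac{P_y}{\pmin-\alpha/2},
\qquad \kappa:=\frac{2}{1+\sqrt{1-2\delta/\lambda}}<2 .
\]
For $\lambda\ge2$, this bound is at most $\dfrac\alpha\beta\cdot\dfrac{P_y}{\pmin-\alpha}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cluster}.

\medskip\noindent\textbf{Comparison with \citet{hm}.}
Under the same assumptions, the printed cluster theorem asserts that every $\lambda>\delta$ gives
\begin{equation}\label{eq:printed}
\min_W\E\norm{W\hat f-e_y}^2\le\frac\alpha\beta\cdot\frac{\pmax}{\pmin-\alpha}.
\end{equation}
Part (b) doubles the threshold on $\lambda$, includes the factor $\kappa$, and has $P_y$ in place of $\pmax$. These changes repair three steps of the original proof. First, a pair crossing from $S_i$ to $S_j$ costs the normalized indicators $1/P_i+1/P_j$, which can be $2/\pmin$ rather than $1/\pmin$. Second, $\norm{M-I}_F\le\rho<1$ bounds $\norm{M^{-1}}_{\mathrm{op}}$ by $1/(1-\rho)$ rather than $1+\rho$. Third, that proof ends by predicting the cluster, but errors can add up coherently when several clusters share a label. Theorem~\ref{thm:lower} shows that no other proof can avoid the three changes.

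\medskip\noindent\textbf{More dimensions than clusters.}
\citet{hm} leave the case $k>m$ open. Since part (a) never inverts a covariance matrix, its proof still works when the regularization is not too strong.

\begin{proposition}\label{prop:over}
Suppose Assumptions~\ref{as:cross}--\ref{as:expand} hold, $k\ge m$, and $\F$ contains the map equal to $e_i/\sqrt{P_i}\in\R^k$ on $S_i$ for each $i$. For $0<\lambda\le b$, the head $W=\E[e_y\hat f^\top]$ satisfies $\E\norm{W\hat f-e_y}^2\le2\delta P_y/\lambda$.
\end{proposition}

With $\lambda=b$, this is within a factor of two of the bound in part (b), whatever the value of $k$.

\section{The eigenfunction theorem without whitening}\label{sec:eigen}

We now turn to the general theorem, in which any orthonormal system that varies little on positive pairs can play the role of the cluster indicators. The three assumptions below are Assumptions 4.2--4.4 of \citet{hm}, whose $f_{\mathrm{eig}}$ we call $g$. All parameters are nonnegative.

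\begin{assumption}[Approximate eigenfunctions]\label{as:eig}
There is a map $g:\X\to\R^m$ in $\F$ with $\E[gg^\top]=I$ and $D(g)\le\phi$.
\end{assumption}

\begin{assumption}[No other implementable eigenfunctions]\label{as:span}
If $h$ is a coordinate of a map in $\F$ and $D(h)\le\tilde\phi\,\E[h^2]$, then $\E(h-w^\top g)^2\le\epsilon$ for some $w\in\R^m$.
\end{assumption}

\begin{assumption}[Downstream task]\label{as:task}
The target $\vec y:\X\to\R^r$ satisfies $\E\norm{W^*g-\vec y}^2\le\zeta$ for some $W^*\in\R^{r\times m}$ with $\norm{W^*}_F\le B$.
\end{assumption}

\begin{theorem}\label{thm:eigen}
Suppose Assumptions~\ref{as:eig}--\ref{as:task} hold with $k=m$, and let $\lambda>0$ satisfy $\phi\le\tilde\phi\,(1-\sqrt{\phi/\lambda})$. Then the head $W=W^*\,\E[g\hat f^\top]$ satisfies
\[
\E\norm{W\hat f-\vec y}^2\le2\zeta+2B^2\Big(2k\epsilon+\frac\phi\lambda\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:eigen}.

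\medskip\noindent\textbf{Comparison with \citet{hm}.}
Their conclusion is an error $\lesssim\zeta+B^2k(\epsilon+\phi/\lambda)$, which Theorem~\ref{thm:eigen} implies. Their proof passes to the whitened features $M^{-1/2}\hat f$ and bounds the distance from $\hat f$ by a perturbation estimate for the inverse square root. It then transfers the approximation to the whitened features and applies a projection lemma. Inequality~\eqref{eq:intro} replaces all of these steps, and its derivation is shorter than that of the projection lemma alone. The perturbation estimate was also the source of the factor $k$ in front of $\phi/\lambda$.

\section{Lower bounds on two synthetic data distributions}\label{sec:examples}

In this section, we show why Theorem~\ref{thm:cluster} has to differ from \eqref{eq:printed}. The first example can be checked by hand.

\begin{example}\label{ex:two}
Let $\pdata$ be uniform on $\{1,2\}$, with $S_i=\{i\}$ and $y(x)=x$, and let $x^+\ne x$ with probability $\alpha=1/10$. Let $\F$ consist of the maps $x\mapsto u\odot e_x$ and the constant maps with second coordinate $0$. Take $\beta=1$ and $\lambda=1/4>\delta=1/5$.
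\end{example}

Assumptions~\ref{as:cross}--\ref{as:impl} hold, since all variances inside clusters vanish. With $t_i=u_i^2/2$, a map of the first kind has loss $\sum_{i=1}^2\big(t_i/5+(t_i-1)^2/4\big)\ge8/25$. The constant $(1,0)$ has the smaller loss $1/4$. So $\hat f$ is constant and every head has error at least $1/2$, whereas \eqref{eq:printed} promises $1/8$.

The second example separates the three corrections.

\begin{example}\label{ex:family}
Let $m\ge2$, $\beta=1/m$ and $0<\eta<1/m$. A data point is $x=(i,\sigma)$, where $i$ is uniform on $[m]$ and, independently, $\sigma$ equals $0$ with probability $\eta$ and is otherwise a uniform sign. Its cluster is $S_i$. With probability $\beta$, we obtain $x^+$ by resampling $\sigma$. With the remaining probability, we resample $i$ if $\sigma=0$, and set $x^+=x$ if $\sigma\ne0$. The crossing probability is $\alpha=(1-1/m)^2\eta$.
\end{example}

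\begin{theorem}\label{thm:lower}
Let $\Gamma$ be the smallest downstream error over all minimizers $\hat f$ and all linear heads, divided by the right-hand side of \eqref{eq:printed}. In Example~\ref{ex:family}, one can choose $m$, $\eta$, $\F$ and $y$ satisfying Assumptions~\ref{as:cross}--\ref{as:impl} so as to achieve any one of the following.
\begin{enumerate}
\item[(i)] For any given $\lambda>0$: we have $\lambda>2\delta$, the task is binary, and $\Gamma$ is arbitrarily large.
\item[(ii)] For any given ratio $\lambda/\delta\in(1,2)$: we have $P_y=\pmax$, and $\Gamma$ is arbitrarily large.
\item[(iii)] For any given ratio $\lambda/\delta>2$: we have $P_y=\pmax$, and $\Gamma$ exceeds any given number below $\kappa$.
\end{enumerate}
\end{theorem}

Thus $P_y$ cannot be replaced by a constant multiple of $\pmax$, the constant $2$ in the threshold cannot be lowered, and $\kappa$ is the best factor that depends only on $\lambda/\delta$. The proof is in Appendix~\ref{app:lower}.

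\section{Conclusion}

The covariance regularizer is exactly the term that arises when a linear approximation is reversed by transposing its matrix. This observation gives a short proof of the eigenfunction theorem of \citet{hm}, and the same expansion proves a corrected cluster theorem. One remaining question is which assumptions allow $k>m$ in the eigenfunction setting, where Assumption~\ref{as:span} says nothing about coordinates that vary a lot on positive pairs.

\begin{thebibliography}{99}

\bibitem[Arora et al.(2019)]{arora}
S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi.
A theoretical analysis of contrastive unsupervised representation learning. \emph{ICML}, 2019. arXiv:1902.09229.

\bibitem[HaoChen and Ma(2023)]{hm}
J.~Z. HaoChen and T.~Ma.
A theoretical study of inductive biases in contrastive learning. \emph{ICLR}, 2023. arXiv:2211.14699.

\bibitem[HaoChen et al.(2021)]{haochen21}
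J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma.
Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.

\bibitem[HaoChen et al.(2022)]{haochen22}
J.~Z. HaoChen, C.~Wei, A.~Kumar, and T.~Ma.
Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. \emph{NeurIPS}, 2022. arXiv:2204.02683.

\bibitem[Klindt et al.(2026)]{klindt}
D.~Klindt, Y.~LeCun, and R.~Balestriero.
When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

\bibitem[Lu and Thicke(2016)]{lu}
J.~Lu and K.~Thicke.
Orbital minimization method with $\ell^1$ regularization. arXiv:1605.01036, 2016.

\bibitem[Macgregor and Sun(2022)]{macgregor}
P.~Macgregor and H.~Sun.
A tighter analysis of spectral clustering, and beyond. \emph{ICML}, 2022. arXiv:2208.01724.

\bibitem[Parulekar et al.(2023)]{parulekar}
A.~Parulekar, L.~Collins, K.~Shanmugam, A.~Mokhtari, and S.~Shakkottai.
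InfoNCE loss provably learns cluster-preserving representations. \emph{COLT}, 2023. arXiv:2302.07920.

\bibitem[Peng et al.(2017)]{peng}
R.~Peng, H.~Sun, and L.~Zanetti.
Partitioning well-clustered graphs: Spectral clustering works! \emph{SIAM Journal on Computing}, 2017. arXiv:1411.2021.

\bibitem[Saunshi et al.(2022)]{saunshi}
N.~Saunshi, J.~T. Ash, S.~Goel, D.~Misra, C.~Zhang, S.~Arora, S.~Kakade, and A.~Krishnamurthy.
Understanding contrastive learning requires incorporating inductive biases. \emph{ICML}, 2022. arXiv:2202.14037.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:cluster}}\label{app:cluster}

Given $g:\X\to\R^m$ with $\E[gg^\top]=I$ and any $f:\X\to\R^k$, we write
\[
A:=\E[fg^\top],\qquad M:=\E[ff^\top],\qquad V(f):=\E\norm{f-Ag}^2 .
\]
The function $(Ag)_j$ is the orthogonal projection of $f_j$ onto the span of $g_1,\dots,g_m$ in $L^2(\pdata)$. So $V(f)$ is the sum of the squared distances from the coordinates of $f$ to this span.

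\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Let $g=e_i/\sqrt{P_i}$ on $S_i$. Then $g\in\F$, $R(g)=0$ and $D(g)\le\alpha\cdot2/\pmin=2\delta$. Also $e_y=W^*g$, where column $i$ of $W^*$ is $\sqrt{P_i}\,e_{y(S_i)}$. The matrix $W^*W^{*\top}$ is diagonal with the class probabilities as entries, so for every matrix $U$,
\begin{equation}\label{eq:labels}
\E\norm{W^*U\hat f-e_y}^2\le P_y\,\E\norm{U\hat f-g}^2 .
\end{equation}
By symmetry of $\ppos$, we have $\Pr(x,x^+\in S_i)\ge P_i-\alpha/2\ge(1-\delta/2)P_i$. Projecting onto the span of $g$ averages a function over each cluster. Hence Assumption~\ref{as:expand} gives
\begin{equation}\label{eq:poincare}
D(f)\ge2b\sum_{i,j}P_i\Var(f_j\mid S_i)=2b\,V(f)\qquad\text{for all }f\in\F.
\end{equation}
Take $f=\hat f$, and write $V=V(\hat f)$ and $R=R(\hat f)$. Since $\loss(\hat f)\le\loss(g)$,
\begin{equation}\label{eq:budget}
2bV+\lambda R\le2\delta .
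\end{equation}

(a) By \eqref{eq:budget}, $R+2V\le2\delta/\min\{\lambda,b\}$. Apply Lemma~\ref{lem:key}(i) below and \eqref{eq:labels} with $U=A^\top$, noting that $W^*A^\top=\E[e_y\hat f^\top]$.

(b) As $\lambda>2\delta$, inequality \eqref{eq:budget} gives $t:=1-\sqrt R>0$. By \eqref{eq:budget} and the AM--GM inequality,
\[
\frac{2bV}{t}\le\frac{2\delta-\lambda(1-t)^2}{t}
=2\lambda-\lambda t-\frac{\lambda-2\delta}{t}
\le2\lambda-2\sqrt{\lambda(\lambda-2\delta)}=2\kappa\delta .
\]
Lemma~\ref{lem:key}(ii) and \eqref{eq:labels} now give error at most $\kappa\delta P_y/b$, which is the claimed bound. If $\lambda\ge2$, then $\sqrt{1-2\delta/\lambda}\ge1-\delta$, so $b/\kappa\ge\beta(1-\delta/2)^2\ge\beta(1-\delta)$. This is the last assertion.
\end{proof}

\begin{lemma}\label{lem:key}
Let $f:\X\to\R^k$ and $g:\X\to\R^m$, with $\E[gg^\top]=I$.
\begin{enumerate}
\item[(i)] We have $\E\norm{g-A^\top f}^2\le R(f)+2V(f)-(k-m)$.
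\item[(ii)] If $k=m$ and $R(f)<1$, then $\E\norm{g-A^\top M^{-1}f}^2\le V(f)/\big(1-\sqrt{R(f)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $N:=\E[(f-Ag)(f-Ag)^\top]=M-AA^\top$ is positive semidefinite with trace $V(f)$. Expanding the square and substituting $AA^\top=M-N$,
\begin{align*}
\E\norm{g-A^\top f}^2&=m-2\Tr(AA^\top)+\Tr(MAA^\top)\\
&=m-k+\norm{M-I}_F^2+2\Tr N-\Tr(MN).
\end{align*}
Since $\Tr(MN)\ge0$, this proves (i). For (ii), we have $M\succeq(1-\sqrt{R(f)})I\succ0$, and the same expansion gives
\[
\E\norm{g-A^\top M^{-1}f}^2=m-\Tr(M^{-1}AA^\top)=\Tr(M^{-1}N)\le\frac{\Tr N}{1-\sqrt{R(f)}}.\qedhere
\]
\end{proof}

Part (ii) evaluates directly the least-squares head, which \citet{hm} reach through whitening. We use it only for Theorem~\ref{thm:cluster}(b).

\begin{proof}[Proof of Proposition~\ref{prop:over}]
Keep $g:\X\to\R^m$ as above. Inequalities \eqref{eq:labels} and \eqref{eq:poincare} hold for every $k$. The class contains $(g,0)$, whose loss is at most $2\delta+\lambda(k-m)$. As $\lambda\le b$, inequality \eqref{eq:poincare} gives
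\[
\lambda\big(R(\hat f)+2V(\hat f)\big)\le\loss(\hat f)\le2\delta+\lambda(k-m).
\]
Now apply Lemma~\ref{lem:key}(i) and \eqref{eq:labels} with $U=A^\top$.
\end{proof}

\section{Proofs for Section~\ref{sec:eigen}}\label{app:eigen}

\begin{proof}[Proof of Theorem~\ref{thm:eigen}]
Since $\loss(\hat f)\le\loss(g)\le\phi$, we have $D(\hat f)\le\phi$ and $R(\hat f)\le\phi/\lambda$. The second bound gives $\E[\hat f_j^2]\ge1-\sqrt{\phi/\lambda}$ for each $j$, so
\[
D(\hat f_j)\le\phi\le\tilde\phi\big(1-\sqrt{\phi/\lambda}\big)\le\tilde\phi\,\E[\hat f_j^2].
\]
Assumption~\ref{as:span} therefore applies to all $k$ coordinates, and $V(\hat f)\le k\epsilon$. With $A=\E[\hat fg^\top]$ and $W=W^*A^\top$, inequality \eqref{eq:intro}, which is Lemma~\ref{lem:key}(i) for $k=m$, yields
\[
\E\norm{W\hat f-\vec y}^2\le2\zeta+2B^2\,\E\norm{A^\top\hat f-g}^2\le2\zeta+2B^2\Big(\frac\phi\lambda+2k\epsilon\Big).\qedhere
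\]
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Example~\ref{ex:family}, each of the two ways of forming $x^+$ resamples $x$ inside its cell of a fixed partition. So $\ppos$ is symmetric with marginal $\pdata$. The first way puts mass $\beta/m$ on independent pairs from $S_i$, and $\Pr(x,x^+\in S_i)\le1/m$. Hence Assumption~\ref{as:expand} holds for every class $\F$. We have $\delta=m\alpha\in[m\eta/4,\,m\eta]$, and the right-hand side of \eqref{eq:printed} equals $\delta/(1-\delta)$.

\medskip\noindent\textbf{The model class.}
Define
\[
g(i,\sigma)=\sqrt m\,e_i,\qquad c=\frac{\sigma^2g}{\sqrt{1-\eta}},\qquad d=\frac{\sigma g}{\sqrt{1-\eta}}.
\]
The $2m$ coordinates of $c$ and $d$ are orthonormal, $\E[cg^\top]=\sqrt{1-\eta}\,I$ and $\E[dg^\top]=0$. Let $T\subset[m]$ index the clusters in one class of the task, and let $v=\mathbf 1_T/\sqrt{|T|}$. For $\mu,s\in[0,1]$, put
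\[
h=(I-vv^\top)c+\sqrt\mu\,vv^\top\big(\sqrt{1-s}\,c+\sqrt s\,d\big),
\qquad
\F=\{u\odot g,\ u\odot h: u\in\R^m\}.
\]
This class satisfies Assumption~\ref{as:impl}. It is a union of two finite-dimensional spaces on which the loss is continuous and coercive, so minimizers exist.

\medskip\noindent\textbf{The minimizers.}
We have $\E[hh^\top]=I-(1-\mu)vv^\top$, so $R(h)=(1-\mu)^2$ and
\[
V(h)=(m-1+\mu)-(1-\eta)\big(m-1+\mu(1-s)\big)\le m\eta+\mu s .
\]
Since $h$ vanishes where $\sigma=0$, only the first way of forming $x^+$ contributes to $D(h)$. Thus $D(h)=2\beta V(h)$, and
\[
\loss(h)\le\frac{8\delta}{m}+\frac{2\mu s}{m}+\lambda(1-\mu)^2 .
\]
On the other hand, for $\lambda>\delta$ and every $u$,
\[
\loss(u\odot g)=\sum_{i=1}^m\big(2\alpha u_i^2+\lambda(u_i^2-1)^2\big)\ge2\delta-\frac{\delta^2}{m\lambda}>2\delta-\frac\delta m .
\]
So every minimizer has the form $u\odot h$, provided that $\lambda>\delta$ and
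\begin{equation}\label{eq:condition}
\frac{2\mu s}{m}+\lambda(1-\mu)^2\le\Big(2-\frac9m\Big)\delta .
\end{equation}

\medskip\noindent\textbf{The downstream error.}
The function $\psi=v^\top(\sqrt s\,c-\sqrt{1-s}\,d)$ has unit norm and is orthogonal to every coordinate of $h$. The indicator of the chosen class is $\sqrt{|T|/m}\,v^\top g$, and its inner product with $\psi$ is $\sqrt{(1-\eta)s|T|/m}$. By Cauchy--Schwarz, every head on $u\odot h$ has error at least $(1-\eta)s|T|/m$. Under \eqref{eq:condition}, it follows that
\begin{equation}\label{eq:ratio}
\Gamma\ge(1-\eta)(1-\delta)\,\frac{s|T|}{m\delta}.
\end{equation}

In each case below, we fix a large $m$ and then let $\eta\to0$. Then $\delta\to0$, and eventually $s\le1$.

(i) Take an even $m\ge10$, a binary task with $|T|=m/2$, and $\mu=1$, $s=m\delta/2$. The left side of \eqref{eq:condition} is $\delta$, so the condition holds, and eventually $\lambda>2\delta$. The bound \eqref{eq:ratio} tends to $m/4$, which is as large as we wish.

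(ii) Let $\lambda=\theta\delta$ with $1<\theta<2$. Take $y(i,\sigma)=i$, $|T|=1$, $\mu=0$ and $s=1$. Condition \eqref{eq:condition} holds once $9/m\le2-\theta$, and the bound \eqref{eq:ratio} tends to infinity.

(iii) Let $\lambda=\theta\delta$ with $\theta>2$, and use the same task as in (ii). The number $\kappa=\theta-\sqrt{\theta^2-2\theta}$ is the smaller root of $2q-q^2/\theta=2$. For $0<q<\kappa$, take $\mu=1-q/\theta$ and $s=qm\delta$. The left side of \eqref{eq:condition} is $(2q-q^2/\theta)\delta$, and $2q-q^2/\theta<2$, so the condition holds for large $m$. The bound \eqref{eq:ratio} tends to $q$, which can be taken arbitrarily close to $\kappa$.
\end{proof}

\end{document}
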